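# Distributed Finite-Horizon LQR Consensus with Private Weight Matrices: Time Scales and Cycle Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the linear quadratic regulator (LQR) consensus scheme of Ma, Wang, Spurgeon and Chen, each single-integrator agent keeps its weight matrices $(Q_i,R_i)$ private, and a public scalar factor enters its cost. We ask which public factors give consensus whatever the private weights are. We assume state dimension at least two, a directed spanning tree, and zero-mean noise obeying a second-moment bound. The factors may differ between agents; they vanish, are not summable, and have convergent ratios. Then mean-square consensus holds for all positive definite weights if and only if every strongly connected set of agents has a unique slowest member. The least number of time scales is therefore $r+1$, where $r$ is the cycle rank of the graph. If the spectra of $Q_i$ and $R_i$ lie in known intervals $[1,\kappa_Q]$ and $[1,\kappa_R]$, constant ratios suffice. On a fixed undirected graph with $\kappa_Q,\kappa_R$ large, the least ratio between the largest and smallest factor has order $(\kappa_Q\kappa_R)^r$, and the best guaranteed rate per unit gain has order $(\kappa_Q\kappa_R)^{-r}$. We also give a threshold below which one common factor suffices. It is sharp on directed rings in dimension at least four.

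## I. Introduction

Differentially private consensus was first studied as a way to hide initial states [1], [2]. Ma, Wang, Spurgeon and Chen [3] proposed hiding control preferences instead. Each agent solves a finite-horizon LQR problem with private weights $(Q_i,R_i)$ and transmits a noisy state. A public factor $c(t)$ scales the disagreement term of every cost.

Private weights create a design problem: nobody can check that the agents' controllers are compatible. For small $c(t)$, the gain of agent $i$ is nearly proportional to $R_i^{-1}Q_i$. This matrix has positive eigenvalues, but it need not be symmetric, and several such gains can destabilize a network. The analysis in [3] takes the symmetric part of the coupling matrix to be positive semidefinite, which Section IV shows can fail. Later work treats undirected trees, with gains taken to be positive definite [4] or with diagonal weights [5].

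Two other lines of work are close to our question. Phase analysis [6], [7] synchronizes heterogeneous agents whose gains lie in a suitable sector after matrix compensation. The numerical range of $R_i^{-1}Q_i$, however, can surround the origin, and the designer cannot compensate a gain it does not know. Fisher and Fuller [8] and Ballantine [9] stabilize a given matrix by widely separated diagonal factors, an idea also used in singular perturbations [10] and stochastic approximation [11]. This suggests giving each agent its own time scale, but it does not show how many scales are needed or how far apart they must be.

In this paper we answer both questions for factors with convergent ratios. Theorem 1 characterizes the schedules that work for all weights, and identifies the least number of time scales through Eggan's cycle rank [12]. Theorem 2 gives the exact order of the required separation, and of the resulting rate, on undirected graphs with widely ranging weights. Corollary 1 shows that a purely differentially private tuning rule that succeeds almost surely cannot reduce this separation. Theorem 3 treats a common factor. Our negative results hold for every zero-mean noise. We neither use nor assert a privacy guarantee for the transmitted states.

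**Notation:** For a matrix $M$ indexed by agents, $\bar M=M\otimes I_n$. The Euclidean norm and its induced norm are written $\|\cdot\|$, and $^*$ is the conjugate transpose. A matrix is *positive stable* if all its eigenvalues have positive real part.

## II. Problem Formulation

Consider $N\ge2$ agents with deterministic initial states and dynamics
$$x_i(t+1)=x_i(t)+u_i(t),\qquad x_i(t)\in\mathbb R^n,\quad n\ge2. \tag{1}$$
The given graph $\mathcal G$ has adjacency matrix $\mathcal A=[a_{ij}]$, with $a_{ij}\in\{0,1\}$ and $a_{ii}=0$. Its degrees are $d_i=\sum_ja_{ij}$, and its Laplacian is $L=\mathrm{diag}(d_i)-\mathcal A$. We write $i\to j$ when $a_{ij}=1$, that is, when $i$ listens to $j$. Walks follow these arrows. A set of agents is *strongly connected* if the subgraph it induces is.

**Assumption 1.** $\mathcal G$ has a directed spanning tree. Equivalently, some agent, called a *root*, is reachable from all agents.

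The roots form a strong component that no arrow leaves. We use the standard fact that a principal submatrix $L_{OO}$ is a nonsingular M-matrix if every agent of $O$ has a walk leaving $O$.

Agent $j$ transmits $\hat x_j(t)=x_j(t)+\eta_j(t)$. Agent $i$ applies the first input of the minimizer of
$$J_i=\sum_{k=0}^{T-1}\Big(\|R_i^{1/2}u_i(t+k)\|^2+c_i(t)\sum_ja_{ij}\big\|Q_i^{1/2}\big(x_i(t+k)-\hat x_j(t)\big)\big\|^2\Big), \tag{2}$$
where $T\ge2$ and $Q_i,R_i$ are symmetric positive definite. The case $c_i(t)=c(t)$ is the cost of [3]. The private *database* is $W=\{(Q_i,R_i)\}_{i=1}^N$, and we put $H_i=R_i^{-1}Q_i$. Let $X$, $\eta$ and $\delta$ stack the vectors $x_i$, $\eta_i$ and $x_i-\frac1N\sum_jx_j$.

**Assumption 2.** The factors are deterministic, $0<c_i(t)\to0$, and $\sum_tc_i(t)=\infty$. Every ratio $c_i(t)/c_j(t)$ has a limit in $[0,\infty]$.

Two agents share a *time scale* if this limit is finite and nonzero. Agent $i$ is *slower* than $j$ if the limit is zero. Number the time scales $0,1,\dots$ from fastest to slowest, and let $\rho(i)$ be the time scale of agent $i$. Fix a positive reference sequence for each scale, so that
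$$c_i(t)/b_{\rho(i)}(t)\to\gamma_i\in(0,\infty).$$

**Assumption 3.** The noise is a martingale difference sequence, and for some sequence $\nu(t)$,
$$\mathbb E\|\eta(t)\|^2\le\nu(t)\Big(1+\max_{s\le t}\mathbb E\|\delta(s)\|^2\Big),\qquad \sum_t\nu(t)\max_ic_i^2(t)<\infty .$$

For square-summable factors, this covers noise of bounded variance and noise whose scale is proportional to the consensus error.

**Definition 1.** Given the factors, $W$ is *convergent* if $\mathbb E\|\delta(t)\|^2\to0$ for all initial states and all noise satisfying Assumption 3. It is *divergent* if, for some initial state, $\|\mathbb E\delta(t)\|\to\infty$ under every zero-mean noise.

**Definition 2.** A *ranking* assigns integers to the agents so that every strongly connected set has exactly one member of largest value. The *cycle rank* $r$ is the least number of values in a ranking, minus one.

Deleting the top agent of each strong component shows, by induction, that this is the cycle rank of [12]. For undirected graphs, $r+1$ is the tree-depth [13]. Acyclic digraphs have $r=0$, and directed rings and undirected stars have $r=1$. Undirected paths have $r=\lfloor\log_2N\rfloor$, and complete graphs have $r=N-1$.

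**Problem 1.** Determine which factors, chosen without knowledge of $W$, make every admissible database convergent.

## III. Main Results

Assumptions 1 and 2 hold throughout.

### A. Ranked LQR Consensus Mechanism

The mechanism below uses only public information to choose the factors.

> **Algorithm 1: Ranked finite-horizon LQR consensus**
> 1. Choose a ranking $\rho$ with values $0,\dots,r$, and exponents $\frac12<\alpha_0<\dots<\alpha_r\le1$.
> 2. Publish $c_i(t)=(t+1)^{-\alpha_{\rho(i)}}$.
> 3. Each agent privately selects any positive definite pair $(Q_i,R_i)$.
> 4. At each time, each agent sends $\hat x_i(t)$, minimizes (2), and applies the first input.

To compute the input, let $P_1=c_i(t)d_iQ_i$ and
$$P_{m+1}=P_1+P_m-P_m(R_i+P_m)^{-1}P_m .$$
Dynamic programming gives
$$u_i=G_i(t)\sum_ja_{ij}(\hat x_j-x_i),\qquad d_iG_i(t)=(R_i+P_{T-1})^{-1}P_{T-1}.$$
If $d_i=0$, set $G_i(t)=(T-1)c_i(t)H_i$. The gain is rational in $(Q_i,R_i)$ and tends to zero with $Q_i$. Since $P_m=mP_1+O(c_i^2)$,
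$$G_i(t)=c_i(t)\big((T-1)H_i+o(1)\big). \tag{3}$$

We choose error coordinates by Gaussian elimination. The walk property below is the classical fill-in rule [14].

**Lemma 1.** Let agent $N$ be a root. Then $L=FU$, with $F\in\mathbb R^{N\times(N-1)}$ and $U\in\mathbb R^{(N-1)\times N}$, where $F_{jj}=1$, $U_{jj}>0$, and $F_{kj}=U_{jk}=0$ for $k<j$. If $U_{ik}\ne0$, there is a walk from $i$ to $k$ using only indices at most $k$. If $F_{kj}\neq0$, there is such a walk from $k$ to $j$.

*Proof.* The proper leading principal submatrices of $L$ are nonsingular M-matrices, so the first $N-1$ pivots are positive. The last pivot is zero because $L\mathbf 1=0$. By induction, an off-diagonal entry $(i,j)$ remaining after $m$ eliminations is nonzero only if some walk from $i$ to $j$ has its interior in $\{1,\dots,m\}$. ∎

Since $\ker U=\mathrm{span}(\mathbf 1)$, the norms of $w=\bar UX$ and $\delta$ are equivalent. The closed loop is
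$$w(t+1)=(I-A(t))w(t)+\bar UG(t)\bar{\mathcal A}\eta(t),\qquad A(t)=\bar UG(t)\bar F, \tag{4}$$
where $G(t)=\mathrm{diag}(G_i(t))$. For any $G$, the spectrum of $G\bar L$ is that of $\bar UG\bar F$ together with $n$ zeros.

Take agent $N$ to be a slowest root, and order the others so that $\rho(1)\le\dots\le\rho(N-1)$. Then $F_{kj}\ne0$ implies $\rho(k)\ge\rho(j)$. For $k<N$ this follows from the order. For $k=N$ it holds because $j$ must be a root. Hence (3) gives
$$A(t)=(B+o(1))D(t),\qquad B_{ij}=\sum_{k:\ \rho(k)=\rho(j)}U_{ik}F_{kj}\gamma_kH_k, \tag{5}$$
where $D(t)=(T-1)\,\mathrm{diag}(b_{\rho(j)}(t)I_n)_{j<N}$.

Divide $1,\dots,N-1$ into *groups* by time scale and by whether they are roots. List the non-root groups by increasing $\rho$, followed by the root groups by increasing $\rho$. In this order $B$ is block upper triangular. To see this, consider a nonzero term of $B_{ij}$:

- If $i$ is a root, then so are $k$ and $j$, and $\rho(i)\le\rho(k)=\rho(j)$.
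- If neither $i$ nor $j$ is a root, then $k<N$, and the same inequality holds.

Also, $D(t)$ is scalar on each group.

### B. Consensus Analysis

The first two lemmas reduce the problem to the spectrum of $B$.

**Lemma 2.** Let $B$ be any real block upper triangular matrix with no eigenvalue on the imaginary axis. Let $A(t)=(B+o(1))D(t)$, where $D(t)$ equals $\beta_k(t)I$ on block $k$ and $0<\beta_k(t)\to0$. Then there are a norm $|\cdot|$, a function $V$ with $|V(w)|\le|w|$, and constants $\theta>0$ and $t_0$ such that
$$V\big((I-A(t))w\big)\le V(w)-\theta\min_k\beta_k(t)\,|w|,\qquad t\ge t_0. \tag{6}$$
If $B$ is positive stable, then $V=|\cdot|$. Otherwise $V$ takes negative values.

*Proof.* Split each diagonal block into its spectral parts for the two open half-planes. We may then assume that $e_kB_{kk}$ is positive stable for a sign $e_k$. Lyapunov's theorem gives norms $|\cdot|_k$ and $\theta>0$ such that, for small $\beta>0$,
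$$e_k\big(|(I-\beta B_{kk})v|_k-|v|_k\big)\le-3\theta\beta|v|_k .$$

Multiply the $k$th norm by $M^k$. For large $M$, the norms of the off-diagonal blocks in each block column of $B$ sum to at most $\theta$. For large $t$, each block column of the $o(1)$ term obeys the same bound.

Put $|w|=\sum_k|w_k|_k$ and $V(w)=\sum_ke_k|w_k|_k$. One step changes $V$ by at most $(-3\theta+2\theta)\sum_k\beta_k(t)|w_k|_k$, which gives (6). ∎

Call $W$ *regular* if the matrix $B$ in (5) has no eigenvalue on the imaginary axis and every $I-A(t)$ is invertible.

**Lemma 3.**

(a) If $B$ is positive stable, then $W$ is convergent and $A(t)$ is positive stable for large $t$.

(b) If $W$ is regular and $B$ is not positive stable, then $W$ is divergent.

(c) Lebesgue-almost every $W$ is regular.

*Proof.* Assumption 2 gives $\sum_t\min_k\beta_k(t)=\infty$.

(a) By (6), $I-A(t)$ is eventually a strict contraction, so $A(t)$ is positive stable. The transition matrices $\Phi(t,s)$ of (4) are uniformly bounded and tend to zero for each fixed $s$. Orthogonality of martingale differences gives
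$$\mathbb E\|w(t)\|^2=\|\Phi(t,0)w(0)\|^2+\sum_{s<t}\mathbb E\|\Phi(t,s+1)\bar UG(s)\bar{\mathcal A}\eta(s)\|^2. \tag{7}$$
Thus $m(t)=1+\max_{s\le t}\mathbb E\|w(s)\|^2$ satisfies
$$m(t)\le C+C\sum_{s<t}\nu(s)\max_ic_i^2(s)\,m(s).$$
Gronwall's inequality bounds $m$. Dominated convergence in (7) then gives $\mathbb E\|w(t)\|^2\to0$.

(b) The mean of $w$ obeys (4) without noise. By invertibility, some initial state gives $V(\mathbb Ew(t_0))<0$. By (6), $-V(\mathbb Ew(t))$ then grows at each step by a factor of at least $1+\theta\min_k\beta_k(t)$. It therefore tends to infinity.

(c) It suffices to show that the rational functions $\det(I-A(t))$ and $\det(B\otimes I+I\otimes B)$ of $W$ are not identically zero. The first tends to one as all $Q_i\to0$.

For the second, take $\gamma_kH_k=\xi^kI$ with $\xi\downarrow0$, following the idea of [8]. Then $B_{ij}=(U_{ij}+o(1))\xi^jI$. The matrix $[U_{ij}]_{i,j<N}$ is triangular with positive diagonal. By Lemma 2, $B$ is positive stable for some small $\xi$, and then no two of its eigenvalues sum to zero. ∎

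The next lemma contains the obstruction. Two agents tied for slowest can destabilize the network, however fast the agents connecting them are.

**Lemma 4.** Let $p\ne q$ belong to a strongly connected set $S$. There are weights $I\preceq Q_i^\circ,R_i^\circ\preceq\kappa_0I$, with $\kappa_0$ depending only on $N$, and a constant $\vartheta>0$ with the following property. Put $H_i^\circ=(R_i^\circ)^{-1}Q_i^\circ$. Suppose that numbers $v_i>0$ and matrices $G_i$ satisfy
$$v_p=v_q=\min_{i\in S}v_i,\qquad \|G_i/v_i-H_i^\circ\|\le\vartheta\quad\text{for all }i.$$
Then $\bar U\,\mathrm{diag}(G_i)\bar F$ has a negative eigenvalue.

*Proof.* Let $m=(N+2)^{N+2}$ and
$$Y=\mathrm{diag}\left(\begin{bmatrix}1&m\\0&2\end{bmatrix},\,I_{n-2}\right). \tag{8}$$
Set $Y_p=Y$, $Y_q=Y^\top$, and $Y_i=I$ otherwise. Each $Y_i$ has the form $\Pi J\Pi^{-1}$ with $J$ positive diagonal. The weights $R_i^\circ=\Pi^{-\top}\Pi^{-1}$ and $Q_i^\circ=\Pi^{-\top}J^{-1}\Pi^{-1}$ give $H_i^\circ=Y_i^{-1}$. A common rescaling makes both at least $I$.

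Let $\mathcal C$ be the strong component containing $S$. Define
$$f(\tau,M)=\det\big(\bar L_{\mathcal{CC}}+\mathrm{diag}(\tau_iM_i)\big)\prod_{i\in\mathcal C}(1+\tau_i)^{-n}.$$
Dividing block row $i$ by $1+\tau_i$ shows that $f$ extends continuously to the compact set of $\tau$ with
$$\tau_p=\tau_q=1,\qquad \tau_i\in[0,1]\text{ on }S,\qquad \tau_i\in[0,\infty]\text{ on }\mathcal C\setminus S .$$
We claim that $f<0$ on this set when $M_i=Y_i$.

An infinite $\tau_i$ simply deletes block row and column $i$. Let $O$ consist of the remaining agents of $\mathcal C\setminus\{p,q\}$. The matrix $Z=L_{OO}+\mathrm{diag}(\tau_i)$ is a nonsingular M-matrix. Hence $\det Z>0$ and
$$Z^{-1}=\sum_{k\ge0}(\Delta^{-1}\mathcal A_{OO})^k\Delta^{-1},\qquad\Delta=\mathrm{diag}(d_i+\tau_i).$$
Eliminating $O$ leaves the Schur complement
$$\begin{bmatrix}aI+Y&-bI\\-b'I&a'I+Y^\top\end{bmatrix},\qquad N^{-N}\le b\le a\le N,\quad N^{-N}\le b'\le a'\le N .$$
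Here $b\le a$ and $b'\le a'$ because elimination preserves nonnegative row sums. The lower bounds come from simple paths from $p$ to $q$ and from $q$ to $p$ inside $S$, where $d_i+\tau_i\le N$.

Put $g=bb'\le aa'$. The Schur complement has determinant $\det\big((aI+Y)(a'I+Y^\top)-gI\big)$. Each of the last $n-2$ coordinates contributes the positive factor $(a+1)(a'+1)-g$. The leading $2\times2$ block $\Lambda$ of the product has $\det\Lambda\le(N+2)^4$ and $\mathrm{tr}\,\Lambda\ge m^2+g$. Therefore
$$\det(\Lambda-gI)=\det\Lambda-g(\mathrm{tr}\,\Lambda-g)\le(N+2)^4-N^{-2N}m^2<0,$$
which proves the claim. By compactness, $f<0$ for all $M_i$ near $Y_i$, uniformly in $\tau$.

Now take $\tau_i=v_p/v_i$ and $M_i=v_iG_i^{-1}$. For small $\vartheta$ we have $\det G_i>0$ and $f<0$. Thus $\det(sI+\mathrm{diag}(G_i)\bar L_{\mathcal{CC}})$ is negative at $s=v_p$. It is positive for large $s$, so $\mathrm{diag}(G_i)\bar L_{\mathcal{CC}}$ has a negative eigenvalue. The lemma follows because $L$ is block triangular over the strong components. ∎

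**Theorem 1.** Let $n\ge2$, and let Assumptions 1 and 2 hold. If the time scales $\rho$ form a ranking, every database is convergent. Otherwise some database is divergent. Consequently, the least number of time scales that makes every database convergent is $r+1$, and Algorithm 1 attains it.

*Proof.* Suppose that $\rho$ is a ranking, and fix a group with time scale $\rho_0$. For $i,j$ in this group, a nonzero term $k$ in (5) gives a walk from $i$ through $k$ to $j$, with $\rho(k)=\rho_0$. No agent on this walk has $\rho>\rho_0$. For $k<N$ this follows from the order. For $k=N$, the group consists of roots, so the walk stays among the roots, of which $N$ is a slowest.

If $i=j\ne k$, the walk is closed and has two slowest members, contradicting the ranking property. Hence $B_{ii}=U_{ii}\gamma_iH_i$. A cycle of nonzero off-diagonal blocks within the group gives the same contradiction.

After reordering within groups, $B$ is therefore block triangular with diagonal blocks $U_{ii}\gamma_iH_i$. Each $H_i$ is similar to $R_i^{-1/2}Q_iR_i^{-1/2}\succ0$. Thus $B$ is positive stable, and Lemma 3(a) applies.

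Conversely, suppose that a strongly connected set has two slowest members $p,q$. Take the weights of Lemma 4 and divide $Q_i^\circ$ by $(T-1)\gamma_i$. By (3), every sufficiently nearby database satisfies the hypotheses of Lemma 4 for large $t$, with $v_i=b_{\rho(i)}(t)$. Then $A(t)$ has a negative eigenvalue, so $B$ is not positive stable by Lemma 3(a). By parts (b) and (c), almost every such database is divergent. ∎

**Remark 1.** If all weights are multiples of $I$, a common factor suffices, since the gains only reweight the Laplacian. For matrix weights, a common factor works for all databases only on acyclic graphs, and a complete graph needs $N$ time scales. Schedules in which agents take turns violate Assumption 2, and we claim no lower bound for them.

### C. Privacy–Performance Analysis

Now suppose the designer knows that $W$ belongs to
$$\mathcal W=\{W:\ I\preceq Q_i\preceq\kappa_QI,\ \ I\preceq R_i\preceq\kappa_RI\ \text{ for all }i\},$$
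and put $\mu=\kappa_Q\kappa_R$. Take a single time scale, $c_i(t)=\gamma_ic(t)$, so that $B=\bar U\,\mathrm{diag}(\gamma_iH_i)\bar F$. Call $\gamma$ *safe* if every $W\in\mathcal W$ is convergent. Define
$$\mathrm{spread}(\gamma)=\frac{\gamma_{\max}}{\gamma_{\min}},\qquad \mathrm{rate}(\gamma)=\frac{\min_{W\in\mathcal W}\min\mathrm{Re}\,\mathrm{spec}(B)}{\kappa_Q\gamma_{\max}} .$$
The rate is the guaranteed decay exponent of $\dot w=-Bw$, divided by the largest possible gain $\|\gamma_iH_i\|$. Let $r_u$ be the cycle rank of the graph obtained by making every link bidirectional.

**Theorem 2.** Let $n\ge2$, and let Assumptions 1 and 2 hold. There is a constant $C$, depending only on $N$, such that the following hold for $\kappa_Q,\kappa_R\ge C$.

(a) Every safe $\gamma$ has spread at least $\mu^r/C$.

(b) Some safe $\gamma$ has spread at most $C\mu^{r_u}$.

(c) If $\mathcal G$ is undirected, so that $r_u=r$, every safe $\gamma$ has rate at most $C\mu^{-r}$. The choice in (b) has rate at least $\mu^{-r}/C$.

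*Proof.* (a) The agents can cancel a public ratio by privately rescaling their weights. The pair $(aQ_i^\circ,a'R_i^\circ)$ is admissible for $1\le a\le\kappa_Q/\kappa_0$ and $1\le a'\le\kappa_R/\kappa_0$. Thus $H_i=h_iH_i^\circ$ is admissible for every $h_i\in[h_0,\mu_0h_0]$, where $h_0=\kappa_0/\kappa_R$ and $\mu_0=\mu/\kappa_0^2>1$.

Let $\gamma_p\le\gamma_q$ be the two smallest factors in a strongly connected set, and suppose that $\gamma_q\le\mu_0\gamma_p$. Choose $h_p=h_0\gamma_q/\gamma_p$, and $h_i=h_0$ otherwise. Apply Lemma 4 with $v_i=\gamma_ih_i$. It shows that $B$ has a negative eigenvalue for all nearby databases. Since $\mathcal W$ is convex with nonempty interior, Lemma 3 gives a positive-measure set of regular, divergent databases in $\mathcal W$.

Safety therefore requires $\gamma_q>\mu_0\gamma_p$ in every such set. Hence $i\mapsto\lfloor\log_{\mu_0}(\gamma_{\max}/\gamma_i)\rfloor$ is a ranking, and it takes at least $r+1$ nonnegative values. With $\gamma_{(2)}$ the second smallest factor, we obtain
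$$\gamma_{\min}\le\gamma_{\max}\mu_0^{-r},\qquad\gamma_{(2)}\le\gamma_{\max}\mu_0^{-(r-1)}. \tag{9}$$

(b) Let $\rho$ now denote a ranking of the bidirectional graph with values $0,\dots,r_u$. Set $\gamma_i=\sigma^{-\rho(i)}$, where $\sigma=C_1\mu$ and $C_1\ge1$.

By block triangularity, we may treat each strong component $\mathcal C$ separately. Order it by increasing $\rho$ and factor $L_{\mathcal{CC}}=FU$ as in Lemma 1. For a non-root component all pivots are positive, and the factors are square. It suffices to show that $B_{\mathcal C}=\bar U\,\mathrm{diag}(\gamma_iH_i)\bar F$ is positive stable.

If $k\ne i$ and $U_{ik}$ or $F_{ki}$ is nonzero, a walk joins $i$ and $k$ through agents of rank at most $\rho(k)$. These agents form a connected set in the bidirectional graph. Hence $\rho(i)<\rho(k)$.

Define
$$\Theta=\mathrm{diag}(\kappa_R^{\rho(i)}R_i),\qquad\xi_i=(\kappa_R/\sigma)^{\rho(i)/2},\qquad z_i=\xi_iQ_i^{1/2}w_i .$$
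Then $w^\top\Theta B_{\mathcal C}w=\sum_{i,j,k}U_{ik}F_{kj}\,f_{ik}^\top g_{kj}$, where
$$f_{ik}=\kappa_R^{\rho(i)-\rho(k)}\xi_kQ_k^{1/2}R_k^{-1}R_iw_i,\qquad g_{kj}=\xi_kQ_k^{1/2}w_j .$$
We have $f_{kk}=g_{kk}=z_k$. If $e=\rho(k)-\rho(i)\ge1$, then
$$\|f_{ik}\|\le(\kappa_R\sigma)^{-e/2}\kappa_R\sqrt{\kappa_Q}\,\|z_i\|\le C_1^{-1/2}\|z_i\|,$$
$$\|g_{ki}\|\le(\kappa_R/\sigma)^{e/2}\sqrt{\kappa_Q}\,\|z_i\|\le C_1^{-1/2}\|z_i\| .$$
The terms with $i=j=k$ sum to $\sum_iU_{ii}\|z_i\|^2$. Every other term has modulus at most $C_1^{-1/2}|U_{ik}F_{kj}|\,\|z_i\|\|z_j\|$. Only finitely many pairs $(F,U)$ occur for a given $N$. Thus, for suitable $C_1$ and $C_2$ depending only on $N$,
$$w^\top\Theta B_{\mathcal C}w\ge\frac1{C_2}\sum_i\|z_i\|^2\ge\frac1{C_2\kappa_R}\sum_i\sigma^{-\rho(i)}w_i^\top\Theta_{ii}w_i. \tag{10}$$
Lyapunov's theorem and Lemma 3(a) show that $\gamma$ is safe.

(c) There is now a single component. Its top agent is unique and comes last, so every index in (10) has $\rho(i)\le r-1$. The design in (b) therefore has rate at least $\sigma^{-(r-1)}/(C_2\mu)$.

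For an arbitrary safe $\gamma$, take $Q_i=I$ and $R_i=\kappa_RI$, and let $\Gamma=\mathrm{diag}(\gamma_i)$. The smallest eigenvalue of $B$ is the second smallest eigenvalue of $\Gamma^{1/2}L\Gamma^{1/2}/\kappa_R$. Apply the Courant–Fischer theorem to the coordinates of the two smallest factors. Since $\|L\|\le N$, this eigenvalue is at most $N\gamma_{(2)}/\kappa_R$. By (9), the rate is at most $N\mu_0^{-(r-1)}/\mu$. ∎

For comparison, if the weights were known to be multiples of $I$, a common factor would give rate of order $\mu^{-1}$ on every connected undirected graph. One might therefore try to learn privately whether a large spread is needed. Pure differential privacy rules this out.

**Corollary 1.** In the setting of Theorem 2, let a randomized rule select $\gamma$ from $W\in\mathcal W$. Suppose that it is $\epsilon$-differentially private for some finite $\epsilon$: changing one agent's pair changes the probability of any event by a factor of at most $e^\epsilon$. Suppose also that every $W\in\mathcal W$ is almost surely convergent under the $\gamma$ selected from it. Then the spread is almost surely at least $\mu^r/C$ for every $W$, even when all weights equal $I$.

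*Proof.* Any two databases are joined by at most $N$ single-agent changes, so all output laws have the same null sets. Fix one such law $\mathbb P$. Consider the Borel set of pairs $(\gamma,W)$ for which $W\in\mathcal W$ is regular and $B$ is not positive stable. By Lemma 3(b), its section at each $W$ is $\mathbb P$-null. By Fubini's theorem, its section at $\mathbb P$-almost every $\gamma$ is Lebesgue-null. The proof of Theorem 2(a) gives (9) for every such $\gamma$. ∎

**Remark 2 (Directed rings).** In Theorem 2(b), $r_u$ cannot be replaced by $r$. A directed ring has $r=1$ and $r_u=\lceil\log_2N\rceil$. We show that its exponent has order $\log N$ when $\kappa_Q=\kappa_R\to\infty$.

Let $m$ in (8) be large, and take $\kappa_Q=\kappa_R=m^3$. The eigenvectors $(1,0)$ and $(1,1/m)$ give $\kappa_0=O(m^2)$, so $\mu_0\ge m$. Let $n_k$ agents have $\gamma_i/\gamma_{\min}\in[m^k,m^{k+1})$. Private rescaling gives all of them the speed $v_i=h_0\gamma_{\min}m^{k+1}$.

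Fix $k$. Assign $Y$ and $Y^\top$ alternately around the ring to $2\lfloor n_k/2\rfloor$ of these agents, and $I$ to all others. With $G_i=v_iY_i^{-1}$, the loop product $\prod_i(I+sG_i^{-1})^{-1}$ is symmetric positive definite for $s>0$ and vanishes as $s\to\infty$. When $s$ is the speed of class $k$, its largest eigenvalue is at least
$$6^{-N}m^{\,2\lfloor n_k/2\rfloor-\sum_{l<k}(k-l)n_l}.$$
If this exceeds one, the product has eigenvalue one at some larger $s$, and $-s$ is an eigenvalue of $B$. By Lemma 3, safety therefore forces $n_k\le1+\sum_{l<k}(k-l)n_l$. Induction gives $n_k\le3^k$, so the spread is at least $\mu^{(\log_3N-1)/6}$.

### D. Analysis of a Common Scaling Factor

Finally, we determine how narrow $\mathcal W$ must be for the original design to be safe. Define
$$\chi(\kappa)=\frac{\kappa-1}{2\sqrt\kappa},\qquad h=\chi(\kappa_Q)\chi(\kappa_R).$$
The sufficient condition below follows the small-phase argument of [6], and the condition $h<1$ goes back to Strang's bounds on Jordan products [15]. The ring construction shows that the resulting threshold is attained by LQR weights.

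**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\ell\ge2$ be an integer.

(a) Suppose that $\mathcal G$ has no directed cycle longer than $\ell$, or that $\mathcal G$ is undirected and $\ell=2$. If $h<\sin(\pi/\ell)$, a common factor is safe.

(b) Suppose that $h>\sin(\pi/\ell)$, and that either $n\ge4$, or $n\ge2$ and $\ell=2$. On the directed ring of $\ell$ agents, some $W\in\mathcal W$ is divergent under a common factor.

*Proof.* Take $\gamma_i=1$.

(a) Let $y$ be a complex unit vector. Kantorovich's inequality states that $\|Q_iy\|\le\frac{\kappa_Q+1}{2\sqrt{\kappa_Q}}\,y^*Q_iy$. Hence $Q_iy$ is a positive multiple of $y+u$, where $u\perp y$ and $\|u\|\le\chi(\kappa_Q)$. The same holds for $R_i^{-1}y$, with a vector $u'$ of norm at most $\chi(\kappa_R)$. So $y^*H_iy$ is a positive multiple of $1+u'^*u$, and
$$y^*H_iy\ne0,\qquad|\arg y^*H_iy|\le\arcsin h<\pi/\ell. \tag{11}$$

For a strong component $\mathcal C$, the matrix $L_{\mathcal{CC}}$ is the Laplacian of the induced subgraph plus a nonnegative diagonal matrix. Let $\varphi>0$ be a left null vector of that Laplacian. The circulation $\varphi_ia_{ij}$ decomposes into directed cycles of length at most $\ell$. The Laplacian of a cycle of length $m$ is normal, with eigenvalues $1-e^{2\pi\mathrm ik/m}$. Thus, for $y=\bar L_{\mathcal{CC}}x$, the number $z=\sum_i\varphi_ix_i^*y_i$ lies in the closed sector $|\arg z|\le\pi/2-\pi/\ell$.

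Suppose that $H_iy_i=\lambda x_i$ for all $i\in\mathcal C$, with $\lambda\ne0$ and $x\ne0$. Then $y\ne0$ and $\lambda z^*=\sum_i\varphi_iy_i^*H_iy_i$. By (11), $|\arg\lambda|<\pi/2$.

It remains to exclude a zero eigenvalue of $B$. If $Bw=0$ and $y=\bar Fw$, then all $H_iy_i$ equal one vector $v$. Extend the vector $\varphi$ of the root component by zeros. Since $\varphi^\top F=0$,
$$\sum_i\varphi_iy_i^*H_iy_i=\Big(\sum_i\varphi_iy_i\Big)^*v=0 .$$
By (11), $y_i=0$ at the roots. Hence $v=0$, $y=0$ and $w=0$. Lemma 3(a) now applies.

(b) The matrix
$$E(\kappa)=\frac1{\kappa+1}\begin{bmatrix}2\kappa&\sqrt\kappa(\kappa-1)\\\sqrt\kappa(\kappa-1)&\kappa^2+1\end{bmatrix}$$
has eigenvalues $1$ and $\kappa$. Its first column is a positive multiple of $(1,\chi(\kappa))^\top$. Take the Hermitian weights
$$Q=E(\kappa_Q),\qquad R^{-1}=\kappa_R^{-1}\Psi^*E(\kappa_R)\Psi,\qquad\Psi=\mathrm{diag}(1,e^{\mathrm i\psi}).$$
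Write the first column of $R^{-1}Q$ as $(\zeta,\zeta')^\top$. Then $\zeta$ is a positive multiple of $1+he^{\mathrm i\psi}$. Since $h>\sin(\pi/\ell)$, we can choose $\psi$ so that $\zeta\ne0$ and $\arg\zeta\in(\pi/\ell,\pi]$.

Put $\omega=e^{2\pi\mathrm i/\ell}$ and $\Omega=\mathrm{diag}(\omega,1)$. On the ring $j\to j-1$, set
$$Q_j=\Omega^jQ\Omega^{-j},\qquad R_j=\Omega^jR\Omega^{-j},\qquad x_j=(\zeta\omega^j,\zeta')^\top .$$
Direct substitution gives $H_j(x_j-x_{j-1})=(1-\omega^{-1})\zeta\,x_j$. Since $\arg(1-\omega^{-1})=\pi/2-\pi/\ell$, this eigenvalue has negative real part.

Identifying $\mathbb C^2$ with $\mathbb R^4$ gives real symmetric weights with the same spectral bounds, and preserves this eigenvalue. For $\ell=2$, take $\psi=\pi$, so that the construction is already real. Pad with identity blocks in higher dimensions. A small perturbation within $\mathcal W$ makes the database regular, and Lemma 3(b) applies. ∎

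## IV. Numerical Example

We use the four-agent graph of [3], with arrows $1\to2$, $1\to3$, $2\to4$, $3\to4$ and $4\to1$. All computations are in closed form. Let $n=2$, give agents 1 and 4 identity weights, and set
$$Q_{2,3}=\begin{bmatrix}5&\pm2\\\pm2&1\end{bmatrix},\qquad R_{2,3}=\begin{bmatrix}1&\pm2\\\pm2&5\end{bmatrix},\qquad H_{2,3}=\begin{bmatrix}21&\pm8\\\mp8&-3\end{bmatrix}.$$
Then
$$\sum_{i=2,3}(sI+H_i)^{-1}H_i=\frac{2\,\mathrm{diag}(1+21s,\ 1-3s)}{s^2+18s+1}.$$
Take $c_1=\gamma c(t)$ and $c_2=c_3=c_4=c(t)$. Eliminating agents 2, 3 and 4 gives
$$\det(sI+B)=\big(p(s)+1-4\gamma\big)\big(p(s)+1+44\gamma\big),$$
where $p(s)=s^3+(19+2\gamma)s^2+(19+38\gamma)s$.

For a common factor, $\gamma=1$, there is a root $s\approx0.052$ and no root on the imaginary axis. Let $c(t)=c_0/(t+1)$, with $c_0$ small enough that $\|A(t)\|<1$ for all $t$. The database is then regular and divergent. So the mean-square consensus stated for non-summable factors in [3, Remark 2] requires a restriction on the weights. This example does not concern the summable factor simulated in [3].

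By Theorem 3(a) with $\ell=3$, the restriction $\kappa_Q=\kappa_R\le5.27$ is sufficient on this graph. For the weights above, the Routh criterion shows that any $\gamma<1/4$ restores consensus. Finally, every cycle passes through agent 1, so $r=1$. The factors $c_1=(t+1)^{-1}$ and $c_2=c_3=c_4=(t+1)^{-2/3}$ therefore make every database convergent, in every dimension.

## V. Conclusion

For vanishing, non-summable factors with convergent ratios, consensus under all private matrix weights requires exactly one more time scale than the cycle rank. On undirected graphs with bounded but widely ranging weights, the cycle rank is also the exact exponent of the necessary spread and of the best guaranteed rate. The exact exponent on general directed graphs remains open, as does the sharp common-factor threshold for $n\in\{2,3\}$ and $\ell\ge3$.
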